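\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Dbar}{\bar{D}}
\newcommand{\Kbar}{\bar{K}}
\renewcommand{\phi}{\varphi}

\title{Exact limits of near-maximum likelihood estimation\\ for normal mixtures on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stopping the nonparametric EM algorithm early gives a smooth, near-maximum likelihood estimator of a mixing density. We determine the best accuracy that any stopping rule can achieve, for a normal location kernel, a bounded mixing density on a known compact interval, and a uniform initial guess. Let $N=\log n/\log\log n$. Up to a term exponentially small in $N$, the least Kullback--Leibler error along the whole path is that of the best log-polynomial density of degree about $N$. For truncated normal mixing densities, among others, the least $L_1$ error is $\rho^{-\{1+o(1)\}N}$, where $\rho<\infty$ is fixed by the complex zeros of the population iterates. Hence no stopping rule gives a polynomial rate. For symmetric beta and truncated gamma densities with shape above one, the best-stopped estimator beats predictive recursion with power-law weights by a constant factor, which we compute. For truncated normal densities the ranking can be reversed: one pass of predictive recursion with small weights has $L_1$ error at most $n^{-1/6+o(1)}$, and EM with shortened steps has error at most $n^{-1/4+o(1)}$.
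\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that $Y_1,\ldots,Y_n$ are independent draws from the mixture density
\[ f(y)=\int k(y\mid x)\,p(x)\,dx, \]
where the kernel $k$ is given and the mixing density $p$ is to be estimated. The nonparametric maximum likelihood estimator (MLE) is discrete \citep{lindsay}, so it does not supply a density. \citet{cmw} therefore run the EM iteration
\begin{equation}
\label{eq:em}
p_{t+1}(x)=p_t(x)\cdot\frac1n\sum_{i=1}^n\frac{k(Y_i\mid x)}{\int k(Y_i\mid x')\,p_t(x')\,dx'}
\end{equation}
from a smooth initial guess and stop it early, as did \citet{lairdlouis}. They give conditions under which the iterates converge to the MLE, propose a likelihood-based stopping rule, and call the stopped iterate a \emph{near-MLE}. In their simulations it is usually more accurate than the predictive recursion estimator of \citet{newton}. This raises two questions. How much could a better stopping rule gain? And does the advantage over predictive recursion persist in large samples?

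The published theory that we know of gives no rate at which the near-MLE approaches $p$. \citet{rei} obtain weak convergence results for stopped iterates under deterministic data errors, and \citet{mordant} compare early iterates with a penalized likelihood on a finite grid at high noise. For predictive recursion there is weak consistency \citep{tmg}, a rate for the mixture density \citep{mt}, and a rate for finite mixtures \citep{martin2012}; see the survey by \citet{martin2018}.

For the normal kernel, minimax rates over Sobolev-type classes are logarithmic \citep{carrollhall,fan,meister}. These are worst-case statements about all estimators, and they do not limit what a particular method can do at a particular smooth density. Much faster rates are possible there. For example, \citet{kimsen} obtain polynomial rates for a smoothed MLE when $p$ is itself a normal mixture. One might hope that a well-stopped near-MLE takes advantage of such smoothness automatically.

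In this paper we find the least error along the entire path \eqref{eq:em}, which bounds the performance of every stopping rule, even one that knows $p$. We assume a normal location kernel, a fixed bounded $p$ on a known compact interval, and a uniform initial guess. Theorem~\ref{thm:index} ties the least error to approximation by log-polynomial densities of degree about $\log n/\log\log n$, and Corollary~\ref{cor:beta} gives its exact asymptotics for symmetric beta and truncated gamma densities with shape above one. Theorem~\ref{thm:entire} gives the exact exponent for a class of entire densities that includes truncated normals, where the error decays more slowly than every power of $n$. We then show that neither the near-MLE nor predictive recursion dominates the other. In the beta and gamma cases the best near-MLE wins by an explicit constant factor (Theorem~\ref{thm:pr}). In the truncated normal case, predictive recursion with small weights wins by a power of $n$, as does a version of \eqref{eq:em} with shorter steps (Theorem~\ref{thm:fast}).

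\section{The algorithm with a normal kernel}
\label{S:algorithm}

\subsection{Definition}
\label{SS:definition}

Throughout, $\X=[-M,M]$ and $k(y\mid x)=\phi(y-x)$, with $\phi$ the standard normal density. Any other interval and known variance can be reduced to this case by standardizing the data. The true mixing distribution $P$ has a bounded density $p$ on $\X$, and $p_0=1/(2M)$.

For a distribution or density $Q$ on $\X$, let $f_Q$ be its mixture and $\ell(Q)=\sum_i\log f_Q(Y_i)$ its log-likelihood. Write $\Pn$ for the sample average, and define the entire functions
\[ D_Q(z)=\Pn\frac{k(\cdot\mid z)}{f_Q},\qquad \Dbar_Q(z)=\int\frac{k(y\mid z)}{f_Q(y)}\,f(y)\,dy. \]
A subscript $t$ means that $Q$ is the $t$th iterate of the algorithm under discussion. Thus \eqref{eq:em} reads $p_{t+1}=p_tD_t$. Its population version is $\pi_{t+1}=\pi_t\Dbar_{\pi_t}$ with $\pi_0=p_0$. Each $\pi_t$ is positive on $\X$ and extends to an entire function.

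Let $\hat P$ maximize $\ell$ over distributions on $\X$. Its gradient function $\hat D=D_{\hat P}$ satisfies $\hat D\le1$ on $\X$ \citep{lindsay}. With the MLE as benchmark, the stopping rule of \citet{cmw} is
\begin{equation}
\label{eq:rule}
T=\min\{t:\ell(\hat P)-\ell(p_t)<\delta\,|\ell(\hat P)|\}.
\end{equation}

We measure error by the $L_1$ norm $\|\cdot\|_1$ and by $K(p,q)=\int p\log(p/q)$. The yardstick is the approximation error studied by \citet{barronsheu},
\[ \kappa(m)=\inf\Bigl\{K(p,e^S): S\text{ a polynomial of degree at most }m,\ \int_\X e^S=1\Bigr\}. \]
Put $N=\log n/\log\log n$. We say that a random sequence $X_n$ has \emph{index} $a\in(0,1]$ if, for every $\eta\in(0,a)$, there is $c>0$ such that
\begin{equation}
\label{eq:index}
\kappa\{(a+\eta)N\}-e^{-cN}\le X_n\le\kappa\{(a-\eta)N\}+e^{-cN}
\end{equation}
with probability at least $1-\eta$ for all large $n$.

\subsection{Illustration}
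\label{SS:illustration}

Our results cover the three mixing densities simulated by \citet{cmw}, restricted to $[0,10]$ and renormalized, with their normal kernel. For the scaled ${\sf Beta}(5,5)$ and the ${\sf Gamma}(2,1)$ densities, $\inf_tK(p,p_t)$ is asymptotic to a positive constant times $N^{-10}$ and $N^{-4}$, respectively. For their mixture of two normals, and also for a single normal, $\inf_t\|p_t-p\|_1=\rho^{-\{1+o(1)\}N}$ for some $\rho\in(1,\infty)$. These limits are in probability. Since $N\approx3.4$ at $n=500$, they should not be read as predictions for that sample size.

The last rate has a simple explanation. Each step multiplies the current estimate by an entire function, so a complex zero created in an early step is never removed. It leaves an error of order roughly $\rho^{-j}$ in the $j$th Chebyshev coefficient of $\log p_t$. By step $n^a$, $a\le1$, the algorithm has corrected only the first $aN$ or so coefficients, and after step $n^{1+\eta}$ the estimate has collapsed into spikes. So the error beyond degree $N$ is never corrected while the estimate is still useful.

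\subsection{Properties}
\label{SS:properties}

This section turns that explanation into five propositions. Constants $c,C>0$ may depend on $p$, $M$ and other fixed parameters. ``With high probability'' means with probability tending to one. We write $X\preceq X'$ if, for each $\eta>0$, with high probability $X\le n^\eta X'$ simultaneously for all values of the running indices, such as $t$ and $Q$. Bounds written with $n^{o(1)}$ are deterministic.

The norm and inner product of $L_2(f)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The supremum of $|A|$ on $\X$ is $|A|_\X$. Its supremum on the complex disc $|z|\le r$ is $|A|_r$, and this notation includes the assertion that $A$ is analytic there. Set $R=N^{1/2}$, so that
\[ e^{O(N)}=e^{O(R^2)}=n^{o(1)},\qquad R^{aN}=n^{a/2+o(1)}. \]
For $\sigma>1$, let $\El_\sigma$ be the interior of the ellipse $\{M(\zeta+\zeta^{-1})/2:|\zeta|=\sigma\}$. We use the following classical facts \citep{borwein,trefethen}, where $S$ is a polynomial of degree at most $m$ and $a>0$ is fixed.
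\begin{description}
\item[\sc F1.] The Taylor polynomial of $A$ of degree $aN+O(1)$ approximates $A$ on $\X$ to within $n^{-a/2+o(1)}|A|_R$.
\item[\sc F2.] If $A$ is analytic on $\El_\sigma$, its $j$th Chebyshev coefficient is at most $2\sigma^{-j}\sup_{\El_\sigma}|A|$ in modulus.
\item[\sc F3.] On $\El_\sigma$ we have $|S|\le\sigma^m|S|_\X$. So if $m\le aN$, then $|S|_R\le n^{a/2+o(1)}|S|_\X$, and the coefficients of $S$ are at most $n^{o(1)}|S|_\X$ in modulus.
\item[\sc F4.] Markov's inequality is $|S'|_\X\le m^2|S|_\X/M$. Remez's inequality is $|S|_\X\le(8M/|E|)^m\sup_E|S|$, for $E\subset\X$ of Lebesgue measure $|E|>0$.
\end{description}

Let $d_Q=\{\int(f_Q^{1/2}-f^{1/2})^2\}^{1/2}$ be the Hellinger distance, and put
\[ h_Q=d_Q+n^{-1/2},\qquad u_Q=f_Q/f-1,\qquad \Lambda_Q=\Pn\log(f/f_Q). \]
The first proposition rests on the familiar use of Hermite polynomials to compare moments \citep[e.g.,][]{wuyang}.

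\begin{prop}
\label{prop:basic}
The following hold uniformly over distributions $Q$ on $\X$.
\begin{itemize}
\item[{\rm(a)}] $|\int A\,d(Q-P)|\le n^{o(1)}h_Q|A|_R$ for all $A$, and $|u_Q(y)|\le n^{o(1)}h_Qe^{2R|y|}$ for all $y$.
\item[{\rm(b)}] $|\Dbar_Q-1|_r\le Ce^{Cr^2}d_Q$ for all $r>0$, and $|D_Q-\Dbar_Q|_R\preceq n^{-1/2}$. Hence $|D_Q-1|_R\preceq h_Q$. Also $\Dbar_Q\ge c$ on $\X$, and with high probability $D_Q\ge c$ on $\X$.
\item[{\rm(c)}] For each $\eta>0$, with high probability $\Lambda_Q\ge h_Q^2/4-n^{-1+\eta}$ for all $Q$.
\end{itemize}
\end{prop}

\begin{proof}
We use throughout the bounds
\begin{equation}
\label{eq:envelope}
e^{-M|y|-M^2/2}\le\frac{f_Q(y)}{\phi(y)}\le e^{M|y|},\qquad \frac{|k(y\mid z)|}{\phi(y)}\le e^{|z||y|+|z|^2/2}.
\end{equation}
The Hermite polynomials are defined by $k(y\mid z)=\phi(y)\sum_jH_j(y)z^j/j!$. They satisfy $\int H_j(y)k(y\mid x)\,dy=x^j$ and, for $x\in\X$,
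\begin{equation}
\label{eq:hermite}
\int H_j(y)^2k(y\mid x)\,dy=\sum_{l\le j}\binom jl^2l!\,x^{2(j-l)}\le j!\,(1+M)^{2j}.
\end{equation}
Factoring $f_Q-f$ as a difference of squares and applying Cauchy--Schwarz gives
\[ \Bigl|\int x^j\,d(Q-P)\Bigr|=\Bigl|\int H_j\,(f_Q-f)\Bigr|\le2d_Q\sqrt{j!}\,(1+M)^j. \]
The $j$th Taylor coefficient of $A$ is at most $|A|_RR^{-j}$, and $\sqrt{j!}\,R^{-j}\le2^{j/2}$ for $j\le2N$. So the terms with $j\le2N$ contribute at most $e^{O(N)}d_Q|A|_R$ to $\int A\,d(Q-P)$. By F1 the others contribute at most $n^{-1+o(1)}|A|_R$. This proves the first claim in (a), and the second is the case $A=k(y\mid\cdot)/f(y)$.

The first claim in (b) follows from $\Dbar_Q(z)-1=\int k(y\mid z)(f-f_Q)/f_Q\,dy$ by the same use of Cauchy--Schwarz. For the second, let $y_n=2(\log n)^{1/2}$. The $f$-probability of $|y|>y_n$ is at most $n^{-2+o(1)}$, so with high probability $\max_i|Y_i|\le y_n$. For $|z|\le R$, the function $v=k(\cdot\mid z)/f_Q$ satisfies $|v'|\le(R+M)|v|$. Its supremum and total variation on $[-y_n,y_n]$ are therefore at most $e^{O(Ry_n)}=n^{o(1)}$. Integration by parts bounds the contribution of this interval to $|\Pn v-\int vf|$ by $n^{o(1)}$ times the Kolmogorov--Smirnov distance, which is $\preceq n^{-1/2}$. The rest of $\int vf$ is at most $n^{-1+o(1)}$ by Cauchy--Schwarz. The lower bounds in (b) now follow from \eqref{eq:envelope}.

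For (c), differentiate along $Q_s=P+s(Q-P)$ to get
\[ K(f,f_Q)-\Lambda_Q=\int_0^1\!\!\int(D_{Q_s}-\Dbar_{Q_s})\,d(Q-P)\,ds\preceq n^{-1/2}h_Q. \]
Since $K(f,f_Q)\ge d_Q^2\ge h_Q^2/2-1/n$, the claim follows.
\end{proof}

Because $\Lambda_{\hat P}\le0$, part (c) gives $h_{\hat P}\preceq n^{-1/2}$ and $|\Lambda_{\hat P}|\preceq n^{-1}$. We next follow the iterates, using an inequality of the kind introduced by \citet{ct}. Let $\Delta_t=\{\ell(\hat P)-\ell(p_t)\}/n$. The likelihood never decreases along \eqref{eq:em} \citep[Proposition~1]{cmw}, so $\Delta_t$ and $\Lambda_t$ are non-increasing.

\begin{prop}
\label{prop:path}
There is $C$ such that, for each $\eta>0$, the following hold with high probability.
\begin{itemize}
\item[{\rm(a)}] $\sum_{s<t}h_s^2\le C+tn^{-1+\eta}$ and $h_t^2\le C/t+n^{-1+\eta}$ for all $t\ge1$.
\item[{\rm(b)}] $\Delta_t\le C(\log n)/t+n^{-2}$ for all $t\ge1$.
\item[{\rm(c)}] $-n^{-1+\eta}\le K(p,p_t)-K(p,p_{t+1})\le n^\eta h_t^2$ for all $t\ge0$.
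\end{itemize}
\end{prop}

\begin{proof}
For a bounded density $q$, the function $q^+=qD_q$ is also a density. The ratio $D_s(x)/D_q(x)$ is the average of $f_q(Y_i)/f_s(Y_i)$ with weights proportional to $k(Y_i\mid x)/f_q(Y_i)$. Apply Jensen's inequality to its logarithm, integrate against $q^+$, and use $K(q^+,q)\ge0$. This gives
\begin{equation}
\label{eq:ct}
\Pn\log(f_q/f_s)\le\int q^+\log D_s.
\end{equation}
Summing over $s<t$,
\begin{equation}
\label{eq:ctsum}
\sum_{s<t}\Pn\log(f_q/f_s)\le K(q^+,p_0)-K(q^+,p_t)\le\log(2M|q^+|_\X).
\end{equation}
Take $q=p$. Since $\Dbar_P=1$, the right side is bounded with high probability. Thus $t\Lambda_t\le\sum_{s<t}\Lambda_s\le C$, and (a) follows from Proposition~\ref{prop:basic}(c).

For (b), divide $\X$ into $n^3$ equal cells, and let $q$ spread the $\hat P$-mass of each cell uniformly over it. When $\max_i|Y_i|\le y_n$ and $n$ is large, $|\log(f_q/f_{\hat P})|\le n^{-2}$ at every observation. Hence $D_q\le2\hat D\le2$ on $\X$, and \eqref{eq:ctsum} gives $t(\Delta_t-n^{-2})\le\log(2n^3)$.

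The difference in (c) equals $\int p\log D_t$. It is at most $\int p(D_t-1)=\int(p-p_t)(D_t-1)\preceq h_t^2$. By \eqref{eq:ct} it is at least $\Lambda_t-\int p(D_P-1)\log D_t$. The last integral is $\preceq n^{-1/2}h_t$, so Proposition~\ref{prop:basic}(c) gives the lower bound.
\end{proof}

A bound that covers every stopping rule must deal with arbitrarily late iterates. We do this by showing that $\hat D$ is not too flat. The complex-analytic study of $\hat D$ is due to \citet{pw}. \citet{hsw} bound its derivative below, in order to count the atoms of $\hat P$, by separating a random fluctuation from an approximately low-degree fitted part. We use the same separation, with a single test polynomial chosen to locate the threshold $t=n^{1+o(1)}$.

\begin{prop}
\label{prop:late}
For each $\eta\in(0,1)$, $\inf_{t\ge n^{1+\eta}}\|p_t-p\|_1\to2$ in probability.
\end{prop}

\begin{proof}
Let $\psi=\sum_{j\le m}c_jH_j/\sqrt{j!}$ be the orthonormal polynomial of degree $m=\lceil(1+\eta)N\rceil$ for the weight $\phi^2/f$. Put $v=\psi\phi/f$, so that $\|v\|=1$. By Cauchy--Schwarz and \eqref{eq:hermite},
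\[ \sum_jc_j^2=\int\psi^2\phi\le\Bigl(\int\psi^2f\Bigr)^{1/2}\le\sum_j|c_j|(1+M)^j, \]
so $\max_j|c_j|\le n^{o(1)}$. Cauchy's estimate $|H_j(y)|\le j!\,R^{-j}e^{R|y|+R^2/2}$ then yields $|v(y)|\le n^{o(1)}e^{2R|y|}$.

Define $A(z)=\int v(y)k(y\mid z)\,dy$ and $\hat A(z)=\Pn\{v\,k(\cdot\mid z)/f\}$. We have $|A|_R\le n^{o(1)}$, and by orthogonality the Taylor coefficients of $A$ below degree $m$ vanish. Hence F1 gives $|A|_\X\le n^{-(1+\eta)/2+o(1)}$. On $|z|=2R$, the variable $\hat A(z)$ has mean $A(z)$ and variance at most $n^{-1+o(1)}$. So Cauchy's integral formula gives $|\hat A-A|_R\preceq n^{-1/2}$.

Now consider $\Gamma=\Pn(\psi\phi/f_{\hat P})-\int\psi\phi$. The identity $f/f_{\hat P}=1-u_{\hat P}+u_{\hat P}^2f/f_{\hat P}$ shows that
\[ \Gamma=\Bigl(\Pn v-\int vf\Bigr)-\int\hat A\,d(\hat P-P)+\Pn\bigl(v\,u_{\hat P}^2f/f_{\hat P}\bigr). \]
By Proposition~\ref{prop:basic}(a) and $h_{\hat P}\preceq n^{-1/2}$, the last two terms have modulus $\preceq n^{-(1+\eta)/2}+n^{-1}$. For the first, $\int vf=\int Ap\to0$ and $\int|v|^3f\le n^{o(1)}$, so Lyapunov's central limit theorem applies. Therefore $n^{1/2}\Gamma$ is asymptotically standard normal.

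On the other hand, if $\hat D(z)-1=\sum_j\beta_jz^j$, then $\Gamma=\sum_{j\le m}c_j\sqrt{j!}\,\beta_j$. Also $\sqrt{m!}\le n^{(1+\eta)/2+o(1)}$. Let $S$ be the Taylor polynomial of $\hat D-1$ of degree $\lfloor6N\rfloor$. By F3 and F1, with high probability
\[ |S|_\X\ge n^{-1-0.6\eta}\quad\text{and}\quad|\hat D-1-S|_\X\le n^{-2}. \]
Since $\hat D\le1$, we have $|S|\le2n^{-1-0.8\eta}$ on $E=\{x\in\X:1-\hat D(x)\le n^{-1-0.8\eta}\}$. Remez's inequality gives $|E|\le8M(2n^{-0.2\eta})^{1/(6N)}\to0$, and so $P(E)\to0$. But for $t\ge n^{1+\eta}$,
\[ \int(1-\hat D)\,p_t=1-\Pn(f_t/f_{\hat P})\le\Delta_t\le Cn^{-1-\eta}\log n. \]
Thus $p_t$ puts mass at most $Cn^{-0.2\eta}\log n$ outside $E$.
\end{proof}

Before this collapse, $\log p_t$ is close to a polynomial of low degree. Let $\lambda(v)=\log(1+v)-v$, so that $|\lambda(v)|\le|v|^2$ for complex $|v|\le1/2$.

\begin{prop}
\label{prop:structure}
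Fix $r>M$. For every sufficiently large fixed integer $\tau$, the following hold.
\begin{itemize}
\item[{\rm(a)}] $\max_{t\le\tau}|\log(p_t/\pi_t)|_\X\preceq n^{-1/2}$.
\item[{\rm(b)}] Let $B_t=\sum_{\tau\le s<t}\lambda(D_s-1)$ and $a\in(0,1)$. With high probability, $|B_t|_r\le C$ for $\tau\le t\le2n^a$.
\item[{\rm(c)}] Let $a\in(0,1]$, $\eta>0$ and $m=\lfloor(a+3\eta)N\rfloor$. With high probability, for each $\tau\le t\le n^{a+\eta}$ there is a real polynomial $S$ of degree at most $m$ with $|\log(p_t/\pi_\tau)-S|_\X\le C(M/r)^m$.
\end{itemize}
\end{prop}

\begin{proof}
If $|\log(p_t/\pi_t)|_\X\le\epsilon$, then $|\log(\Dbar_{p_t}/\Dbar_{\pi_t})|_\X\le\epsilon$ as well. So (a) follows by induction from Proposition~\ref{prop:basic}(b).

For any small $\eta'>0$, with high probability $|D_s-1|_r\le Ch_s+n^{-1/2+\eta'}$ for all $s$. By Proposition~\ref{prop:path}(a), these bounds are below $1/2$ for $s\ge\tau$ if $\tau$ is large, and their squares have a bounded sum over $s\le2n^a$. This proves (b).

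For (c), let $t'=\min(t,\lceil n^{1/2}\rceil)$ and write
\[ \log(p_t/p_\tau)-B_{t'}=\sum_{\tau\le s<t'}(D_s-1)+\sum_{t'\le s<t}\log D_s. \]
In the last sum $|D_s-1|_R\preceq n^{-1/4}$. So with high probability the right side is analytic on $|z|\le R$, and its modulus there is
\[ \preceq\sum_{s<t}h_s\preceq t^{1/2}+tn^{-1/2}\le2n^{a/2+\eta}. \]
By F1, truncating it at degree $m$ costs $\preceq n^{-\eta/2}$ on $\X$. Truncating $B_{t'}$ costs at most $C(M/r)^m$. Since $(M/r)^m=n^{-o(1)}$, this term absorbs both the other truncation error and the error in (a).
\end{proof}

The matching upper bounds come from an averaging inequality, which we state generally enough to cover predictive recursion. Its method, tracking the squared norm of accumulated residuals, is familiar from the analysis of Landweber-type iterations \citep[e.g.,][]{brb}. Given positive continuous random densities $g_0,\ldots,g_{J-1}$ and weights $w_t\in(0,1]$, put
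\[ W=\sum_{t<J}w_t,\quad A_t=\sum_{s<t}w_s(\Dbar_s-1),\quad U_t=\sum_{s<t}w_su_s,\quad \Kbar=\frac1W\sum_{t<J}w_tK(p,g_t), \]
and $U^*=\max_{t\le J}\|U_t\|$.

\begin{prop}
\label{prop:average}
Suppose $\sum_{t<J}w_th_t^2\preceq1$. Then $\sum_{t<J}w_th_t$, $U^*$ and $\max_{t\le J}|A_t|_R$ are all $\preceq W^{1/2}$, and
\begin{equation}
\label{eq:energy}
\sum_{t<j}w_t\int(g_t-p)A_t+\tfrac12\|U_j\|^2\preceq1+U^*,\qquad j\le J.
\end{equation}
Suppose further that $W=n^{a+o(1)}$ and $0<a'<a$. Let $q$ be a density such that, for all $t<J$, $|\log(g_t/q)-A_t-Z_t|_\X\le\epsilon$ for some functions with $|Z_t|_R\preceq n^{a'/2}$. Then, with high probability,
\begin{equation}
\label{eq:oracle}
\Kbar\le K(p,q)+\epsilon(2\Kbar)^{1/2}+n^{-c}.
\end{equation}
\end{prop}

\begin{proof}
Let $e_s=u_s^2f/f_s$. Proposition~\ref{prop:basic} gives $\|u_s\|\preceq h_s$, $\|e_s\|\preceq h_s^2$ and $|\Dbar_s-1|_R\preceq h_s$. The first three bounds follow by Cauchy--Schwarz. Next,
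\[ \int(g_t-p)(\Dbar_s-1)=\int(f_t-f)(f/f_s-1)=\langle u_t,e_s-u_s\rangle. \]
Multiply by $w_sw_t$ and sum over $s<t<j$. The left side of \eqref{eq:energy} becomes
\[ \tfrac12\sum_{t<j}w_t^2\|u_t\|^2+\sum_{s<j}w_s\langle U_j-U_{s+1},e_s\rangle, \]
which is $\preceq1+U^*$. Finally, since $K(g_t,q)\ge0$,
\begin{equation}
\label{eq:three}
K(p,g_t)\le K(p,q)+\int(g_t-p)\log(g_t/q).
\end{equation}
Average this with weights $w_t/W$. The contribution of $A_t$ is $\preceq W^{-1/2}$ by \eqref{eq:energy}. That of $Z_t$ is $\preceq n^{a'/2}W^{-1/2}$ by Proposition~\ref{prop:basic}(a). That of the remainder is at most $\epsilon(2\Kbar)^{1/2}$ by the inequalities of Pinsker and Jensen.
\end{proof}

\section{The best possible near-MLE}
\label{S:best}

\subsection{Bounded mixing densities}

Our first main result needs only the assumptions of Section~\ref{SS:definition}. It also shows that the index of rule \eqref{eq:rule} can be brought arbitrarily close to the optimal one by letting the tolerance shrink with $n$.

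\begin{thm}
\label{thm:index}
The least error $\inf_{t\ge0}K(p,p_t)$ has index $1$. If $T$ is given by \eqref{eq:rule} with $\delta=n^{-a}$, $a\in(0,1)$, then $K(p,p_T)$ has index $a$.
\end{thm}

\begin{proof}
We start with the lower bounds. If a density $g$ satisfies $|\log g-S|_\X\le\epsilon$ for a polynomial $S$ of degree at most $m$, then normalizing $e^S$ shows that
\begin{equation}
\label{eq:lower}
K(p,g)\ge\kappa(m)-2\epsilon.
\end{equation}
Apply Proposition~\ref{prop:structure} with $r=2M$. The functions $\log\pi_t$, $t\le\tau$, are analytic near $\X$, so F2 applies to them. Hence, for $a\in(0,1]$, with high probability
\[ \min_{t\le n^{a+\eta}}K(p,p_t)\ge\kappa\{(a+3\eta)N\}-e^{-cN}. \]
Proposition~\ref{prop:late} implies $\inf_{t\ge n^{1+\eta}}K(p,p_t)\to\infty$ in probability, while $\kappa\le K(p,p_0)<\infty$. This proves the lower bound for the least error. For the stopping rule, $|\ell(\hat P)|/n$ converges in probability to $-\int f\log f$, which is positive because $f<1$. So $T\preceq n^a$ by Proposition~\ref{prop:path}(b), and its lower bound follows too.

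For the upper bounds, fix $0<a'<a<1$. Use Proposition~\ref{prop:average} with unit weights on the $\lceil n^a\rceil$ iterates that start from $p_\tau$. Its first hypothesis holds by Proposition~\ref{prop:path}(a). For a positive density $q$,
\begin{equation}
\label{eq:split}
\log\frac{p_t}{q}=\sum_{\tau\le s<t}(\Dbar_s-1)+\sum_{\tau\le s<t}(D_s-\Dbar_s)+\Bigl(B_t+\log\frac{\pi_\tau}{q}\Bigr)+\log\frac{p_\tau}{\pi_\tau}.
\end{equation}
The second sum is $\preceq n^{a-1/2}$ on $|z|\le R$, and $a-1/2<a/2$. Suppose that, on $\X$, the term in parentheses is within $\epsilon_0$ of a polynomial of degree at most $a'N$ and supremum $\preceq1$. By F3 that polynomial is $\preceq n^{a'/2}$ on $|z|\le R$. Taking $Z_t$ to be this polynomial plus the second sum, we obtain \eqref{eq:oracle} with $\epsilon=\epsilon_0+n^{-1/3}$.

Choose $q=e^S$ with $\deg S\le a'N$ and $K(p,q)\le\kappa(a'N)+1/n$. Since $\int p\max(S,0)\le|p|_\X$ and $K(p,q)$ is bounded, $\int p|S|\le C$. So $|S|\le2C$ on a set of measure at least $1/(2|p|_\X)$, and Remez's inequality gives $|S|_\X\le e^{O(N)}$. By F2 and Proposition~\ref{prop:structure}(b), the supposition above holds with $\epsilon_0=e^{-cN}$. Therefore, with high probability,
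\begin{equation}
\label{eq:upper}
\min_{t\le2n^a}K(p,p_t)\le\kappa(a'N)+e^{-cN}.
\end{equation}
Taking $a'$ close to one completes the proof for the least error.

It remains to bound $K(p,p_T)$ above. Apply \eqref{eq:upper} with exponents $a-\eta$ and $a-\eta/2$ to find $t_*\le2n^{a-\eta/2}$ with $K(p,p_{t_*})\le\kappa\{(a-\eta)N\}+e^{-cN}$. If $T\ge t_*$, Proposition~\ref{prop:path}(c) gives $K(p,p_T)-K(p,p_{t_*})\preceq T/n\preceq n^{a-1}$. If $T<t_*$, note that $\Lambda_t\le\Delta_t\preceq n^{-a}$ for $t\ge T$. Then $h_t^2\preceq n^{-a}$ by Proposition~\ref{prop:basic}(c), and Proposition~\ref{prop:path}(c) shows that the same difference is $\preceq t_*n^{-a}\le2n^{-\eta/2}$. Both errors are negligible compared with $e^{-cN}$.
\end{proof}

When $p$ vanishes like a power at an endpoint, the two sides of \eqref{eq:index} agree to leading order as $\eta\to0$. The proof adapts Bernstein's rescaling argument for constants of polynomial approximation \citep[see][]{lubinsky}.

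\begin{cor}
\label{cor:beta}
Let $p(x)$ be $(M+x)^{\alpha-1}e^{G(x)}$ or $(M^2-x^2)^{\alpha-1}e^{G(x)}$, where $\alpha>1$ and $G$ is analytic near $\X$. There is $c_p\in(0,\infty)$ such that every sequence $X_n$ of index $a$ satisfies $N^{2\alpha}X_n\to c_pa^{-2\alpha}$ in probability. In particular, $N^{2\alpha}\inf_tK(p,p_t)\to c_p$.
\end{cor}

\begin{proof}
It suffices to show that $m^{2\alpha}\kappa(m)$ has a positive finite limit. Let $\Psi(v)=e^v-1-v$. Minimizing over the constant term shows that $\kappa(m)=\inf_S\int p\,\Psi(S-\log p)$, now over all real polynomials of degree at most $m$.

Take the first form of $p$ and put $x=-M\cos\theta$, $0\le\theta\le\pi$. Then $p(x)\,dx=\mu(\theta)\,d\theta$, where $\mu(\theta)\sim c_0\theta^{2\alpha-1}$ at zero and $\mu(\theta)\ge c\min(\theta,\pi-\theta)^{2\alpha-1}$. Choose a smooth $\chi$ that vanishes near zero and equals one on $[1,\infty)$, and let
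\[ L(u)=(2\alpha-2)\int_0^\infty\chi(s)\frac{\cos su}{s}\,ds. \]
This function equals $-(2\alpha-2)\log|u|+O(1)$ near zero, is continuous elsewhere, and decays faster than any power. Write $F^{[m]}(\theta)=\sum_{l\in\mathbb Z}F\{m(\theta+2\pi l)\}$ for any rapidly decaying $F$. For $j\ge m$, the $j$th cosine coefficient of $L^{[m]}$ is $(2\alpha-2)/j$, which is also that of $-(\alpha-1)\log(M+x)$. So the functions $S-\log p$ are the functions $L^{[m]}+\Pi$, with $\Pi$ a cosine polynomial of degree at most $m$, up to a common error $O(e^{-cm})$ from approximating $G$. Define
\[ I(F)=c_0\int_0^\infty u^{2\alpha-1}\Psi\{L(u)+F(u)\}\,du. \]

If $F$ is a real even Schwartz function with Fourier transform supported in $[-\sigma,\sigma]$, $\sigma\ge1$, then $F^{[m]}$ is a cosine polynomial of degree at most $\sigma m$. Substituting $u=m\theta$ and using dominated convergence gives
\begin{equation}
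\label{eq:limsup}
\limsup_mm^{2\alpha}\kappa(m)\le\sigma^{2\alpha}I(F)<\infty.
\end{equation}

Conversely, take near-minimizers $\Pi_m$ along a subsequence that attains the lower limit. By Bernstein's inequality $\sup|\Pi_m'|\le m\sup|\Pi_m|$, we have $|\Pi_m|\ge\frac12\sup|\Pi_m|$ on an interval of length $1/(4m)$ at distance at least $1/(8m)$ from $0$ and $\pi$. On that interval $L^{[m]}=O(1)$ and $\mu\ge cm^{1-2\alpha}$. So \eqref{eq:limsup} forces $\sup|\Pi_m|$ to stay bounded. A subsequence of $\Pi_m(u/m)$ then converges locally uniformly to a bounded even $F$ with spectrum in $[-1,1]$. Fatou's lemma gives $I(F)\le\liminf m^{2\alpha}\kappa(m)$.

Let $\omega$ be an even Schwartz function with spectrum in $[-1,1]$ and $0\le\omega\le\omega(0)=1$. Then \eqref{eq:limsup} applies to $F_\eta(u)=F(u)\omega(\eta u)$ with $\sigma=1+\eta$. Convexity gives $\Psi(L+F_\eta)\le\Psi(L+F)+\Psi(L)$, so $I(F_\eta)\to I(F)$ as $\eta\to0$. Hence the limit exists and equals $I(F)$. It is positive because $F$ is bounded and $L$ is not.

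For the second form of $p$, replace $L^{[m]}(\theta)$ by $L^{[m]}(\theta)+L^{[m]}(\pi-\theta)$ and use one profile $F$ at each endpoint. Each periodized function is smaller than any power of $1/m$ on the opposite half of $[0,\pi]$. The same argument therefore applies, with $I$ the sum of two integrals.
\end{proof}

\subsection{Entire mixing densities}

For a truncated normal density $\kappa(2)=0$, so the term $e^{-cN}$ in \eqref{eq:index} is all that remains. We now show that such a term is really present, and we find its exponent. Suppose $p$ is positive on $\X$ and extends to an entire function. Let $\rho_t\in(1,\infty]$ be the supremum of those $\sigma$ for which $p/\pi_t$ has no zero or pole in $\El_\sigma$.

\begin{thm}
\label{thm:entire}
For such $p$, the limit $\rho=\lim_t\rho_t\in(1,\infty]$ exists. If $\rho<\infty$, then
\[ \frac1N\log\inf_{t\ge0}\|p_t-p\|_1\to-\log\rho\quad\text{in probability}. \]
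Moreover, $\rho<\infty$ whenever $p$ is not uniform and its complex zeros, if any, lie on one vertical line. This includes the truncation to $\X$ of any normal density, and of any mixture of two normals with a common variance.
\end{thm}

\begin{proof}
The population form of \eqref{eq:ctsum}, with $q=q^+=p$, gives $\sum_tK(f,f_{\pi_t})<\infty$. By Proposition~\ref{prop:basic}(b), $\Dbar_{\pi_t}\to1$ uniformly on compact subsets of the plane. So the zeros of $\pi_t$ in any bounded set eventually stop changing. It follows that $\rho_t$ is eventually constant or tends to infinity.

Suppose $\rho<\infty$. Take $r=2M\rho$ in Proposition~\ref{prop:structure}, with $\tau$ so large that $\rho_\tau=\rho$, and let $G=\log(p/\pi_\tau)$. Let $z_l=M(\zeta_l+\zeta_l^{-1})/2$, $l=1,\ldots,l_0$, be the zeros and poles of $p/\pi_\tau$ on the boundary of $\El_\rho$. Here $|\zeta_l|=\rho$, and the signed orders are $\nu_l\ne0$. The function $G(x)-\sum_l\nu_l\log(z_l-x)$ is analytic in a larger ellipse, and
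\[ z_l-M\cos\theta=\tfrac12M\zeta_l(1-e^{i\theta}/\zeta_l)(1-e^{-i\theta}/\zeta_l). \]
Expanding the logarithms, the $j$th Chebyshev coefficient of $G$ is
\[ -\frac2j\sum_l\nu_l\zeta_l^{-j}+O(\sigma^{-j})\quad\text{for some }\sigma>\rho. \]
The Vandermonde matrix $(\zeta_l^{-j})_{j,l\le l_0}$ is invertible. Hence, for every large $m$, one of the coefficients with $m<j\le m+l_0$ has modulus at least $c\rho^{-m}/m$. A polynomial of degree at most $m$ cannot alter that coefficient, so
\begin{equation}
\label{eq:cheb}
c\rho^{-m}/m\le\inf_{\deg S\le m}|G-S|_\X\le C\rho^{-m}.
\end{equation}

For the upper bound, use \eqref{eq:split} with $q=p$. By \eqref{eq:cheb} and Proposition~\ref{prop:structure}(b), $B_t-G$ is within $C\rho^{-a'N}$ of a bounded polynomial of degree at most $a'N$. So \eqref{eq:oracle} gives $\Kbar\le C\rho^{-2a'N}$. By Pinsker's inequality, $\inf_t\|p_t-p\|_1\le C\rho^{-a'N}$ with high probability, for every $a'<1$.

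For the lower bound, Proposition~\ref{prop:late} deals with $t\ge n^{1+\eta}$. For $t<\tau$, the error converges to $\|\pi_t-p\|_1$. This is positive, since $\pi_t=p$ would make the population path stationary and $\rho$ infinite. For the remaining $t$, take $S$ and $m=\lfloor(1+3\eta)N\rfloor$ from Proposition~\ref{prop:structure}(c). Let $\tilde G$ be the best approximation to $G$ of degree at most $2m$. On $\X$,
\[ \log(p_t/p)=S-\tilde G+O\{(2\rho)^{-m}+\rho^{-2m}\}, \]
and $|S-\tilde G|_\X\ge c\rho^{-m}/m$ by \eqref{eq:cheb}. By Markov's inequality, $|S-\tilde G|$ is at least half its maximum on an interval of length $c/m^2$. Since $p$ is bounded below, $\|p_t-p\|_1\ge c\rho^{-m}/m^3$. Letting $\eta\to0$ gives the stated limit.

Finally, suppose that the zeros of $p$ lie on ${\rm Re}\,z=x_0$ and that $\rho=\infty$. We show that $p$ is uniform. Write $\Dbar=\Dbar_{p_0}$, the convolution of $\phi$ with $f/f_{p_0}$. This ratio lies between two positive constants. So $\Dbar$ does too on the real line, and $|\Dbar(z)|\le Ce^{|z|^2/2}$. Every zero of $\Dbar$ is a zero of all $\pi_t$, $t\ge1$, and hence of $p$.

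Define the entire function $\Phi$ by $\Phi(z^2)=\Dbar(x_0+z)\Dbar(x_0-z)$. It has order at most one, its zeros $-s_l$ are negative, and $\log\Phi$ is bounded on $[0,\infty)$. Hadamard's factorization gives $(\log\Phi)''(s)=-\sum_l(s+s_l)^{-2}$. So $\log\Phi$ is concave and bounded, and its derivative tends to zero. If there were a zero, we would have $(\log\Phi)'(s)\ge1/(s+s_1)$, contradicting boundedness. Thus $\Dbar$ has no zeros, and is the exponential of a polynomial of degree at most two. Being positive and bounded above and below on the real line, it is constant. Convolution with $\phi$ is injective on bounded functions, so $f=f_{p_0}$ and $p=p_0$.

As for the examples, a normal density has no zeros. The zeros of a mixture of two distinct normals with a common variance solve $e^{\beta z}=-C$ for some real $\beta\ne0$ and $C>0$, so they lie on a vertical line.
\end{proof}

\section{A comparison with predictive recursion}
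\label{S:pr}

\subsection{Power-law weights}

Predictive recursion makes one pass through the data, setting $q_0=p_0$ and
\[ q_{t+1}=q_t(1+w_t\xi_t),\qquad\xi_t(z)=\frac{k(Y_{t+1}\mid z)}{f_{q_t}(Y_{t+1})}-1,\qquad 0\le t<n. \]
We take $w_t=(b+t)^{-\gamma}$, with $\gamma\in(\frac12,1)$ fixed and a deterministic offset $b=b_n\in[2,n]$. The customary choice has $b$ fixed \citep{martin2018}.

\begin{thm}
\label{thm:pr}
For every bounded $p$, $K(p,q_n)$ has index $1-\gamma$. In particular, for the densities of Corollary~\ref{cor:beta},
\[ \frac{K(p,q_n)}{\inf_tK(p,p_t)}\to(1-\gamma)^{-2\alpha}\quad\text{in probability}. \]
\end{thm}

\begin{proof}
Use the notation of Proposition~\ref{prop:average} with $g_t=q_t$ and $J=n$, so that $W\asymp n^{1-\gamma}$. Put $K_t=K(p,q_t)$ and $V_j=\sum_{j\le t<n}w_t^2$; note that $V_0\le C$. By \eqref{eq:envelope}, $|\xi_t|_{2M}\le\Xi_t:=Ce^{C|Y_{t+1}|}$. On $\X$ we have $w_t\xi_t\ge-2^{-1/2}$, which gives the basic inequality of \citet{tmg},
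\begin{equation}
\label{eq:drift}
K_{t+1}-K_t\le-w_t\int p\,\xi_t+Cw_t^2\Xi_t^2.
\end{equation}
Given the past, $\int p\,\xi_t$ has mean $\int f^2/f_t-1\ge d_t^2$. Taking expectations and summing gives $\E\sum_tw_th_t^2\le C$, so Proposition~\ref{prop:average} applies. The conditional second moment of $\int p\,\xi_t$ is $\|u_tf/f_t\|^2\le n^{o(1)}h_t^2$. So Doob's inequality, applied to the martingale part of \eqref{eq:drift}, gives for any deterministic $j=j_n$
\begin{equation}
\label{eq:last}
\max_{j\le t\le n}(K_n-K_t)\preceq w_j^{1/2}+V_j.
\end{equation}

Next write
\begin{equation}
\label{eq:prsplit}
\log(g_t/p_0)=A_t+Z_t+B_t,\quad Z_t=\sum_{s<t}w_s(\xi_s-\Dbar_s+1),\quad B_t=\sum_{s<t}\lambda(w_s\xi_s).
\end{equation}
For $|z|=2R$, $Z_t(z)$ is a martingale with variance at most $n^{o(1)}V_0$. Doob's inequality and Cauchy's integral formula give $\max_t|Z_t|_R\preceq V_0^{1/2}$.

To handle $B_t$, choose $C_1$ so that $\sum_tw_t^2\Xi_t^2\le C_1$ with probability at least $1-\eta/2$, and work on this event. The terms of $B_t$ with $w_s\Xi_s\le1/2$ have total modulus at most $C_1$ on $|z|\le2M$. There are at most $4C_1$ other terms. In each of them, $1+w_s\xi_s$ is bounded by $1+C_1^{1/2}$ on that disc and is at least $1-2^{-1/2}$ on $\X$. By Cauchy's estimate its real part exceeds $1/4$ on a fixed neighborhood of $\X$. Thus the $B_t$ are analytic and uniformly bounded on a fixed ellipse.

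Since $|A_n+Z_n|_R\preceq n^{(1-\gamma)/2}$, facts F1 and F2 show that $\log q_n$ is within $e^{-cN}$ of a polynomial of degree at most $(1-\gamma+\eta)N$. Then \eqref{eq:lower} gives the lower bound.

For the upper bound, let $a'=1-\gamma-\eta$ and choose $q=e^S$ as in the proof of Theorem~\ref{thm:index}. Approximate $B_t+\log(p_0/q)$ by a polynomial of degree at most $a'N$, and add that polynomial to $Z_t$. Then \eqref{eq:oracle} gives $\Kbar\le\kappa(a'N)+e^{-cN}$. With $j=\lceil n^{1/2}\rceil$, the indices $t<j$ carry a fraction $O(n^{-(1-\gamma)/2})$ of the total weight, and the right side of \eqref{eq:last} is $O(n^{-c})$. Hence $K_n\le\Kbar+n^{-c}$, as required. The ratio follows from Corollary~\ref{cor:beta}.
\end{proof}

For the beta and gamma densities this supports, in Kullback--Leibler loss, the ranking that \citet{cmw} observed. It also shows that no stopping rule can turn the advantage into a better rate. With $\delta=n^{-a}$, rule \eqref{eq:rule} is asymptotically better than predictive recursion for these densities if $a>1-\gamma$, and worse if $a<1-\gamma$.

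\subsection{Proposal}

The obstacle in Theorem~\ref{thm:entire} consists of zeros created by the first few full steps. A step of size $n^{-c}$ creates no zeros in $|z|\le R$, with high probability. This suggests taking small steps from the start. One way is predictive recursion with $b=n$. Another, which does not depend on the order of the data, is to give \eqref{eq:em} a step size, a device that goes back to \citet{peters} for finite mixtures:
\begin{equation}
\label{eq:damped}
g_{t+1}=g_t\{1+w(D_{g_t}-1)\},\qquad g_0=p_0.
\end{equation}
Neither procedure uses the parametric form of $p$ assumed in the next result.

\begin{thm}
\label{thm:fast}
Suppose $\log p$ is a nonconstant polynomial on $\X$, as for a truncated normal density.
\begin{itemize}
\item[{\rm(a)}] Predictive recursion with $w_t=(n+t)^{-2/3}$ satisfies $\|q_n-p\|_1\preceq n^{-1/6}$.
\item[{\rm(b)}] Iteration \eqref{eq:damped} with $w=n^{-1/4}$ and $J=\lceil n^{3/4}\rceil$ satisfies $\|g_J-p\|_1\preceq n^{-1/4}$.
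\item[{\rm(c)}] In contrast, for every $\eta>0$, $\inf_{t\ge0}\|p_t-p\|_1\ge n^{-\eta}$ with high probability.
\end{itemize}
\end{thm}

\begin{proof}
Part (c) follows from Theorem~\ref{thm:entire}, since $p$ has no zeros. Both algorithms in (a) and (b) admit the decomposition \eqref{eq:prsplit}, where in (b) we read $\xi_s=D_s-1$ and $w_s=w$. We will check in each case that $\sum_{t<J}w_th_t^2\preceq1$ and
\begin{equation}
\label{eq:noise}
\sum_{t<j}w_t\int(g_t-p)(Z_t+B_t)\preceq1+U^*,\qquad j\le J.
\end{equation}
Assume these for the moment. Replacing $x^l$ by $H_l(y)$ in the polynomial $\log(p/p_0)$ gives a fixed polynomial $\psi$ with $\int(g_t-p)\log(p/p_0)=\langle u_t,\psi\rangle$. Sum \eqref{eq:three} with $q=p$, and use \eqref{eq:energy}, \eqref{eq:noise} and $|\langle U_j,\psi\rangle|\le CU^*$. The result is
\[ \sum_{t<j}w_tK(p,g_t)+\tfrac12\|U_j\|^2\preceq1+U^*,\qquad j\le J. \]
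Choosing $j$ to maximize $\|U_j\|$ shows that $U^*\preceq1$. Choosing $j=J$ then gives $\Kbar\preceq1/W$.

In (a), $W\asymp n^{1/3}$ and $V_0\asymp n^{-1/3}$. The proof of Theorem~\ref{thm:pr} gives $\sum_tw_th_t^2\preceq1$ and $|Z_t|_R\preceq n^{-1/6}$. When $\max_i|Y_i|\le y_n$ we have $|\xi_t|_R\le n^{o(1)}$, so $|B_t|_R\preceq V_0$. By Proposition~\ref{prop:basic}(a), the left side of \eqref{eq:noise} is $\preceq W^{1/2}n^{-1/6}\preceq1$. Thus $\Kbar\preceq n^{-1/3}$, and \eqref{eq:last} with $j=0$ gives $K(p,q_n)\preceq n^{-1/3}$. Pinsker's inequality proves (a).

In (b), $W\asymp n^{1/2}$. Since $\int g_t(D_t-\Dbar_t)=0$,
\[ \int p\,(D_t-1)=\Bigl(\int f^2/f_t-1\Bigr)+\int(p-g_t)(D_t-\Dbar_t). \]
The first term is at least $d_t^2$, and the second has modulus $\preceq n^{-1/2}h_t$. Also $|\lambda\{w(D_t-1)\}|_R\preceq w^2h_t^2$. So for each $\eta>0$, with high probability,
\[ K(p,g_{t+1})-K(p,g_t)\le-w\,(h_t^2/4-n^{-1+\eta})\quad\text{for all }t. \]
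It follows that $\sum_{t<J}wh_t^2\preceq1$ and $K(p,g_J)-K(p,g_t)\preceq n^{-1/2}$ for $t\le J$. Moreover $|B_t|_R\preceq w$, so $B_t$ contributes $\preceq W^{1/2}w\preceq1$ to \eqref{eq:noise}. The contribution of $Z_t$ is
\[ \sum_{s<j}w\int(D_s-\Dbar_s)\sum_{s<t<j}w\,(g_t-p). \]
The inner sum is $W'(\bar g-p)$ for a density $\bar g$ and a number $W'\le W$. Since $d_{\bar g}\le\|u_{\bar g}\|$,
\[ W'h_{\bar g}\le\|U_j-U_{s+1}\|+Wn^{-1/2}\le2U^*+C. \]
By Proposition~\ref{prop:basic}, the contribution is therefore $\preceq Wn^{-1/2}(1+U^*)$, which proves \eqref{eq:noise}. Thus $K(p,g_J)\preceq n^{-1/2}$, and Pinsker's inequality proves (b).
\end{proof}

So at a truncated normal density, the ratio of the $L_1$ error of predictive recursion with these weights to that of the near-MLE tends to zero polynomially fast, however the near-MLE is stopped. A polynomial rate can be recovered by changing the step size, but not by changing the stopping rule. We do not claim that the exponents $1/6$ and $1/4$ are optimal. Our lower bounds apply to the kernel-estimate benchmark used in the simulations of \citet{cmw}, as they do to every rule, but the upper bound for $K(p,p_T)$ is proved only for the MLE benchmark. Other kernels and unbounded supports are not treated here.

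\end{document}
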